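# When Kernel-Regularized Learning for the Neumann Boundary Problem Must Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Ran and Sheng proposed an algorithm that recovers a function on the unit ball from $m$ noisy values and about $m$ exact normal derivatives. Its kernels are built from Sobolev orthogonal polynomials for the weight $(1-|x|^2)^\mu$. We study its worst-case root mean square error, for the function and its normal derivative, under uniform sampling on the unit ball of $H^s$, where $d\ge2$ and $s>d+3/2$. For every $\mu\ge-1/2$, the algorithm loses at least $3/2$ derivatives against the minimax rate whenever its training error stays comparable to the noise variance. For $\mu=-1/2$ we determine, up to constants, the whole trade-off between training error and learning rate, over all eigenvalue sequences and all regularization parameters. In this family, kernels depending on $m$ attain the minimax rate $m^{-s/(2s+d)}$, but only by fitting all except a fraction $O(m^{-3/(2s+d)})$ of the noise.

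## Keywords

Neumann Boundary Value, Kernel-Regularized Regression, Lower Bound, Overfitting, Sobolev Orthogonal Polynomials

## 1. Introduction

Derivative reproducing properties [2] allow kernel-regularized learning to be applied to boundary value problems (see e.g. [3]). Ran and Sheng [1] considered the problem

$$f=f^*\ \text{ in } B^d,\qquad \partial f=g\ \text{ on } S^{d-1},$$

where $B^d$ is the unit ball, $S^{d-1}$ is the unit sphere and $\partial f=x\cdot\nabla f$ is the outward normal derivative. From noisy values $y_i=f^*(x_i)+\eta_i$ and exact values $g(\xi_j)$ they compute

$$f_{z,\lambda}=\arg\min_{f\in H_K}\ \frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\frac1l\sum_{j=1}^l(\partial f(\xi_j)-g(\xi_j))^2+\lambda\|f\|_K^2.\tag{1}$$

The kernel $K$ assigns one eigenvalue to each degree of the Sobolev orthogonal polynomials of [4].

Their error bound contains $\sigma/(\lambda\sqrt m)$ and the square root of a $K$-functional. For a fixed kernel and a nonzero target, this functional is at least a constant times $\min(1,\lambda)$. The bound is therefore never better than $m^{-1/6}$. More recent upper bounds for regression with general differential data appear in [5] [6]. The rates of [6] for the combined error contain a term $l^{-1/4}$.

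We ask what (1) can achieve when the eigenvalues and $\lambda$ are chosen as well as possible. The answer depends on how much of the noise the algorithm fits.

In fixed dimension, interpolating estimators can match the rates of regularized ones [7]. The spiky-smooth kernels of Haas, Holzmüller, von Luxburg and Steinwart [8] do so up to logarithms. Overfitting is known to be necessary for optimal risk in long-tailed classification [9] and in overparameterized Bayesian linear models [10] [11]. We take from [10] the problem of minimizing the risk under a lower bound on the training error. For Algorithm (1), we find that overfitting changes the *exponent* of the best rate, although the dimension and the noise level are fixed.

Our construction uses the spike idea of [8], with a new effect: the spike is visible to the interior data and almost invisible to the normal derivatives. Our lower bounds use leave-one-out identities (cf. [12]), monotonicity of the variance in the ridge parameter (cf. [13]), and a bias estimate of saturation type (cf. [14]).

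Section 2 gives the setting and the results. Section 3 contains the lemmas and Section 4 the proofs. Standard facts are stated in the Appendices.

The positive constants $c,C$ may depend on $d,s,\mu,\sigma$, the bounds on $l/m$, and parameters declared fixed. They do not depend on $m$, $\lambda$ or the eigenvalues. We write $a\sim b$ for $cb\le a\le Cb$. The sample size $m$ always exceeds a constant of the same kind.

## 2. Kernel-Regularized Regression and Error Analysis

### 2.1. Notions on Risk and Training Error

Throughout,

$$d\ge2,\qquad s>d+\tfrac32,\qquad t=s-\tfrac32,\qquad l\sim m,\qquad g=\partial f^*.$$

The points $x_i$ are uniform on $B^d$ and the points $\xi_j$ are uniform on $S^{d-1}$. The $\eta_i$ have mean zero and variance $\sigma^2>0$. All these variables are independent. Put

$$(f,h)_\mu=\int_{B^d}fh\,(1-|x|^2)^\mu dx,\qquad (f,h)_S=\int_{S^{d-1}}\partial f\,\partial h,\qquad \langle f,h\rangle_\mu=(f,h)_\mu+(f,h)_S .$$

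The corresponding (semi)norms are $\|\cdot\|_\mu$, $\|\cdot\|_S$ and $\|\cdot\|_{\mu,S}$. The error measured in [1] is equivalent to $\|f_{z,\lambda}-f^*\|_{0,S}$. Define

$$\mathcal R(K,\lambda)=\sup_{\|f^*\|_{H^s(B^d)}\le1}\big(E\|f_{z,\lambda}-f^*\|_{0,S}^2\big)^{1/2},\qquad 
\tau(K,\lambda)=\frac1{\sigma^2m}E_{f^*=0}\sum_{i=1}^m(f_{z,\lambda}(x_i)-y_i)^2 .$$

Thus $\tau\in[0,1]$ is the fraction of the noise left unfitted. Since (1) is linear in the data, the expected training error at any target is at least $\sigma^2\tau$. The kernel and $\lambda>0$ are deterministic, but may depend on $m$.

### 2.2. Some Results on Spherical Analysis

Let $\Pi_n$ be the polynomials of degree at most $n$. The $\langle\cdot,\cdot\rangle_\mu$-orthogonal complement of $\Pi_{n-1}$ in $\Pi_n$ has dimension $d_n=\binom{n+d-1}{n}$. Let $P_n(x,y)$ be its reproducing kernel. The kernels of [1] are

$$K(x,y)=\sum_{n\ge0}\lambda_nP_n(x,y),\qquad\lambda_n>0.\tag{2}$$

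We call $K$ *admissible* if $K(x,x)$ is bounded on $B^d$ and $\partial_x\partial_yK(x,y)|_{y=x}$ is bounded on $S^{d-1}$. This says that the constant $k$ of [1, Proposition 2.1] is finite. Elements of $H_K$ are orthogonal series, and $\partial$ is applied termwise.

Let $\mathcal H_k$ be the spherical harmonics of degree $k$. For $Y\in\mathcal H_k$, let $p_{k,j}[Y]$ be the positive multiple of

$$P_j^{(\mu,\,k+d/2-1)}(2|x|^2-1)\,|x|^kY(x/|x|)$$

with $\|p_{k,j}[Y]\|_\mu=\|Y\|_{L^2}$. These are the classical ball polynomials [15]. Gram–Schmidt in $j$ with respect to $\langle\cdot,\cdot\rangle_\mu$ gives polynomials $Q_{k,j}[Y]$, linear in $Y$, with $\|Q_{k,j}[Y]\|_{\mu,S}=\|Y\|_{L^2}$. Write

$$\partial p_{k,j}[Y]=b_{k,j}Y,\qquad \partial Q_{k,j}[Y]=a_{k,j}Y.$$

Then $P_n(x,y)$ is the sum of $Q_{k,j}[Y](x)\,Q_{k,j}[Y](y)$ over $k+2j=n$ and over orthonormal bases of $\mathcal H_k$ (see [4]). Let $P_n'$ be the part of this sum with $j\ge1$, and let $Z=\|1\|_{-1/2}^2$.

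**Proposition 2.1.** *Let $\mu=-1/2$.*

*1) We have $\sum_ja_{k,j}^2\le1$, and $a_{k,0}^2\ge c$ for $k\ge1$. If $v$ is a series in the $Q_{k,j}[Y]$ with $j\ge1$ and $k+2j\ge M$, then $\|v\|_S^2\le CM^{-5/2}\|v\|_{\mu,S}^2$.*

*2) For $k\ge1$ and $Y\in\mathcal H_k$, we have $\sum_j|a_{k,j}|\,\|Q_{k,j}[Y]\|_0\le Ck^{-3/2}\|Y\|_{L^2}$.*

*3) For $n\ge2$, we have $\big\|(ZP_n(x,x)/d_n)^{1/2}-1\big\|_\mu^2\le Cn^{-1}\log n$. The same holds for $P_n'$.*

All results of this section are proved in Section 4.

### 2.3. Weighted Kernel-Regularized Regression

Let $\mu=-1/2$, $\gamma\ge1$ and $K_0=\sum_{n\le N}D_n^{-1}P_n$ with $D_n>0$. As an auxiliary model, we weight the boundary term as in [6]:

$$f^\gamma=\arg\min_{f\in\Pi_N}\ \frac1m\sum_i(f(x_i)-y_i)^2+\frac\gamma l\sum_j(\partial f(\xi_j)-g(\xi_j))^2+\|f\|_{K_0}^2.\tag{3}$$

Denote its risk by $\mathcal R_\gamma(K_0)$. Algorithm (1) can imitate this weight by overfitting. Put

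$$\Xi_M=\frac Z{\dim\Pi_M}\sum_{n\le M}P_n,\qquad K_M=K_0+m(1-\gamma^{-1})\Xi_M+\frac1M\sum_{n\ge0}(n+1)^{-t}e^{-n}P_n.\tag{4}$$

The eigenvalues of $K_M$ are positive and decay exponentially. Hence $K_M$ is admissible and $C^\infty$, and it satisfies Assumptions A and B of [1].

**Proposition 2.2.** *For fixed $m,l,\gamma$ and $K_0$,*

$$\lim_{M\to\infty}\mathcal R(K_M,1/\gamma)=\mathcal R_\gamma(K_0),\qquad \liminf_{M\to\infty}\tau(K_M,1/\gamma)\ge\gamma^{-2}\Big(1-\frac{\dim\Pi_N}m\Big).$$

**Proposition 2.3.** *For $1\le\gamma\le m^{3/(4s+2d)}$ there is a kernel $K_0$, with $\dim\Pi_N\le m/4$ and $(n+1)^t/D_n$ nonincreasing, such that*

$$\mathcal R_\gamma(K_0)\le Cm^{-\frac t{2t+d}}\gamma^{-\frac d{2t+d}}.$$

### 2.4. Learning Rates

**Theorem 2.1.** *In the setting of Section 2.1, let $\mu=-1/2$. Uniformly in $0\le\tau_0\le1/2$,*

$$\inf\big\{\mathcal R(K,\lambda):K\text{ admissible},\ \lambda>0,\ \tau(K,\lambda)\ge\tau_0\big\}\ \sim\ m^{-\frac s{2s+d}}+m^{-\frac t{2t+d}}\,\tau_0^{\frac d{4t+2d}}.\tag{5}$$

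Together with Appendix 2, this gives the following at once.

**Corollary 2.1.** *For $\mu=-1/2$, Algorithm (1) attains the minimax rate $m^{-s/(2s+d)}$ with kernels depending on $m$. For each fixed $L$, every admissible choice with $\mathcal R(K,\lambda)\le Lm^{-s/(2s+d)}$ satisfies*

$$\tau(K,\lambda)\le Cm^{-3/(2s+d)}.$$

The slow end of (5) is also a barrier for the other weights, and for regularly decaying eigenvalues.

**Theorem 2.2.** *In the setting of Section 2.1, let $\mu\ge-1/2$, let $K$ be admissible and let $\lambda>0$. Fix $\tau_0>0$, $A\ge1$ and $\nu>d$. Then*

$$\mathcal R(K,\lambda)\ge c\,m^{-\frac t{2t+d}}\tag{6}$$

*under either of the following conditions:*

*1) $\tau(K,\lambda)\ge\tau_0$;*

*2) $(n+1)^\nu\lambda_n\le A(k+1)^\nu\lambda_k$ for all $n\ge k$.*

*For $\mu=-1/2$, this order is attained by choices depending on $m$ that satisfy both conditions, with $\tau_0=1/2$, $A=1$ and $\nu=t$.*

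### 2.5. Further Discussions

1) For $d=2$, $s=4$ and $\mu=-1/2$, the best rate without overfitting is $m^{-5/14}$. The minimax rate is $m^{-2/5}$, and it requires $\tau=O(m^{-3/10})$. Condition 2) of Theorem 2.2 covers the eigenvalues $e^{-n^\beta}$ suggested in [1], for every $\lambda>0$.

2) The loss comes from harmonic polynomials. In degree $n$ and with unit $H^s$ norm, they have Neumann data of size $n^{-t}$. They share their eigenvalue with about $n^{d-1}$ other polynomials, so fitting them admits interior noise. The spike $\Xi_M$ absorbs that noise and leaves the boundary data to the smooth part of the kernel.

3) The necessity of overfitting concerns Algorithm (1) with the kernels (2). It does not hold for all estimators: by Proposition 2.3, Model (3) with $\gamma=m^{3/(4s+2d)}$ is minimax optimal and leaves at least three quarters of the noise unfitted.

4) We do not determine the full trade-off for $\mu\ne-1/2$, and we do not estimate how large $M$ must be in (4).

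## 3. Lemmas

In Lemmas 3.1–3.4, $K$ is admissible, $\mu\ge-1/2$, $\mathcal R=\mathcal R(K,\lambda)$, $\tau=\tau(K,\lambda)$ and $r=\lambda m$. Appendix 2 gives

$$\mathcal R\ge cm^{-s/(2s+d)}.\tag{7}$$

Given the boundary points, equip $H_K$ with the norm

$$\|f\|_*^2=\|f\|_K^2+\frac1{\lambda l}\sum_j(\partial f(\xi_j))^2,$$

and let $\phi_x$ represent evaluation at $x$ in this norm. Let $x$ be a further independent uniform point of $B^d$. Let $G$ be the Gram matrix of $\phi_{x_1},\dots,\phi_{x_m}$, and $G_+$ that of $\phi_x,\phi_{x_1},\dots,\phi_{x_m}$. Write $p(X)=(p(x_i))_{i\le m}$. For $u>0$, put

$$v_u=\min_{w\in\mathbb R^m}\Big\{\Big\|\phi_x-\sum_iw_i\phi_{x_i}\Big\|_*^2+u|w|^2\Big\},\qquad\theta_u=\frac u{u+v_u}\in(0,1].$$

The minimizer is $w_u=(G+uI)^{-1}\phi_x(X)$. Finally, let

$$\mathcal N(\kappa)=\sum_nd_n\min(1,\lambda_n/\kappa).$$

Admissibility gives $\sum d_n\lambda_n<\infty$, so $\mathcal N$ is continuous and takes every positive value.

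**Lemma 3.1.** *Let $u\ge r$.*

*1) $E|w_u|^2\le C\mathcal R^2$.*

*2) $\tau\le2E\theta_r$ and $\tau\le2E\theta_r^2+C\mathcal R^2$.*

*3) If $p$ is a polynomial with $\partial p=0$, then $E\,\theta_u^2(p(x)-w_u\cdot p(X))^2\le\frac um\|p\|_K^2$.*

*4) There is a constant $c_0\in(0,1)$ such that, if $\mathcal N(\kappa)=c_0m$ and $u=m\max(\lambda,\kappa)$, then $E\theta_u\ge1/2$. Moreover, $\lambda_k<\kappa$ for $k>m$.*

*Proof of 1).* For $f^*=0$ we have $f_{z,\lambda}(x)=w_r\cdot\eta$. Also, $|w_u|$ is nonincreasing in $u$.

*Proof of 2).* By block inversion, the first row of $T_u=u(G_++uI)^{-1}$ is $\theta_u(1,-w_u)$. Eigenvalue interlacing and exchangeability give

$$m\tau=E\operatorname{tr}r^2(G+rI)^{-2}\le E\operatorname{tr}T_r^2=(m+1)E\,\theta_r^2(1+|w_r|^2).$$

Now use 1) and $E\operatorname{tr}T_r^2\le E\operatorname{tr}T_r=(m+1)E\theta_r$.

*Proof of 3).* Let $\mathbf p=(p(x),p(X))$. The left side equals $E|T_u\mathbf p|^2/(m+1)$. The claim follows from $\mathbf p\mathbf p^T\preceq\|p\|_*^2G_+$, $T_uG_+T_u\preceq uI$ and $\|p\|_*=\|p\|_K$.

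*Proof of 4).* Put $\Phi(H)=\operatorname{tr}H(H+uI)^{-1}$ for positive semidefinite $H$. Then $E(1-\theta_u)=E\Phi(G_+)/(m+1)$. The function $\Phi$ is monotone, and $G_+$ is dominated by the kernel matrix of $K$ at the same points.

By interlacing, deleting a row and its column lowers $\Phi$ by at most one. Removing a positive semidefinite summand of rank $q$ lowers it by at most $q$. Delete the points outside the concentric ball of relative volume $3/4$. Remove the terms of $K$ with $\lambda_n>\kappa$, and apply $\Phi(H)\le\operatorname{tr}H/u$ to the rest. The integral of $P_n(x,x)$ over the smaller ball is at most $Cd_n$. Therefore

$$E(1-\theta_u)\le\frac14+\frac1m\sum_{\lambda_n>\kappa}d_n+\frac Cu\sum_{\lambda_n\le\kappa}d_n\lambda_n\le\frac14+Cc_0.$$

Choose $c_0$ small. The last assertion holds because $d_k>m>\mathcal N(\kappa)$ for $k>m$. ∎

From now on, $\kappa$ is the number in Lemma 3.1 4).

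**Lemma 3.2.** *Fix $\theta>0$. If $u\ge r$ and $E\theta_u\ge\theta$, then for every $n\ge4$,*

$$1\le C_1\Big(\frac um\max_{k\le n}\frac1{\lambda_k}+\frac{m\mathcal R^2}{n^d}\Big).\tag{8}$$

*Proof.* Let $\{p_i\}$ be a $(\cdot,\cdot)_{-1/2}$-orthonormal basis of $(1-|x|^2)^2\Pi_{n-4}$, and let $J(x,y)=\sum_i p_i(x)p_i(y)$. Then $\partial p_i=0$ and $\|p_i\|_K^2\le\max_{k\le n}\lambda_k^{-1}$.

Let $j\sim n$ be the largest odd integer with $d(j-1)\le n-4$. The polynomial $q$ defined by $q(\sin\varphi)=\sin(j\varphi)/(j\sin\varphi)$ has degree $j-1$, with $q(0)=1$ and $\int_{-1}^1q^2\le C/n$. Testing with $y\mapsto(1-|y|^2)^2\prod_{i=1}^dq((y^i-x^i)/2)$ shows that

$$J(x,x)\ge cn^d(1-|x|^2)^4.$$

Since $\theta_u\le1$ and $E\theta_u\ge\theta$, it follows that $E\,\theta_uJ(x,x)^{1/2}\ge cn^{d/2}$.

Put $\pi_x=J(x,\cdot)/J(x,x)^{1/2}$. Its coefficient vector in the basis $\{p_i\}$ has length one, so

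$$J(x,x)^{1/2}=\pi_x(x)\le\Big(\sum_i(p_i(x)-w_u\cdot p_i(X))^2\Big)^{1/2}+|w_u|\,|\pi_x(X)|.$$

Also $E|\pi_x(X)|^2\le Cm$, because $\|\pi_x\|_0\le1$. Multiply by $\theta_u$ and take expectations. Cauchy–Schwarz and Lemma 3.1 give

$$cn^{d/2}\le C\Big(n^d\frac um\max_{k\le n}\lambda_k^{-1}\Big)^{1/2}+C\mathcal R\sqrt m.\qquad∎$$

**Lemma 3.3.** *Fix $\theta>0$, and let $u\ge r$ and $E\theta_u\ge\theta$. If $\mu=-1/2$, assume also that $\lambda_k\le m\lambda$ for all $k>m$. Then*

$$\mathcal R\ge c\,m^{-\frac t{2t+d}}(r/u)^{\frac d{2t+d}}.$$

*Proof.* We may assume $\mathcal R\le1$. Take $n=\lceil(2C_1m\mathcal R^2)^{1/d}\rceil$. By (7), we have $n\sim(m\mathcal R^2)^{1/d}$ and $\log m\le n\le m$. It suffices to prove

$$\mathcal Rn^t\ge c\,r/u,\tag{9}$$

so we may also assume that $\mathcal Rn^t$ is below a small constant. By (8), there is $k\le n$ with $\delta:=\lambda/\lambda_k\ge r/(2C_1u)$.

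Let $h$ be a homogeneous harmonic polynomial of degree $k$ with $\|h\|_{\mu,S}=1$. Then $\|h\|_{L^2(S^{d-1})}\le C/(k+1)$, and $\|h\|_{H^s}\le C(k+1)^t$ by Appendix 1. Let $\bar f$ be the output of (1) for the noiseless data of $h$, and put $e=h-\bar f$. Centered noise can only increase the mean square error. Hence

$$E\|e\|_{0,S}\le C\mathcal R(k+1)^t.\tag{10}$$

Let $\widehat{\mathcal A}$ be the bilinear form given by the quadratic part of (1). Since $h$ has the form $Q_{k,0}[Y]$, the normal equations read

$$\widehat{\mathcal A}(e,v)=\lambda\langle h,v\rangle_K=\delta\langle h,v\rangle_\mu .$$

Cauchy–Schwarz gives $\delta^2=\widehat{\mathcal A}(e,h)^2\le\delta\langle h,e\rangle_\mu\,\widehat{\mathcal A}(h,h)$. As $E\widehat{\mathcal A}(h,h)\le C+\delta$, Jensen's inequality yields

$$E\langle h,e\rangle_\mu\ge\frac\delta{C+\delta}.\tag{11}$$

We claim that $E\langle h,e\rangle_\mu\le C\mathcal Rn^t$. The boundary part is controlled by (10). If $\mu>-1/2$, so is the interior part, because $|(h,e)_\mu|\le\|h\|_{2\mu}\|e\|_0\le C\|e\|_0$.

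If $\mu=-1/2$, split the integral at $|x|=1-m^{-4(d+1)}$. Cauchy–Schwarz on each piece gives

$$|(h,e)_\mu|\le\frac{C\sqrt{\log m}}{k+1}\|e\|_0+Cm^{-d-1}\|e\|_\mu.\tag{12}$$

The first term has expectation at most $C\mathcal Rn^t$. For the second, let $e'$ be the part of the series of $e$ in degrees above $m$. It is also the corresponding part of $-\bar f$. Comparing $\bar f$ with $0$ in (1) gives $\lambda E\|\bar f\|_K^2\le C$. The extra hypothesis then gives $E\|e'\|_\mu^2\le Cm$.

Apply (A1) to $e-e'\in\Pi_m$. This yields

$$E\|e\|_\mu\le Cm^dE(\|e\|_0+\|e'\|_\mu)\le Cm^{d+1/2}.$$

So the second term in (12) has expectation at most $Cm^{-1/2}\le C\mathcal R$, and the claim is proved.

Since $\mathcal Rn^t$ is small, (11) now gives $\delta\le C\mathcal Rn^t$. This proves (9). ∎

**Lemma 3.4.** *If $\mu=-1/2$, then*

$$\tau\le C_2\big((\lambda/\kappa)^2+\mathcal R+m^{-1/d}\log m\big).$$

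*Proof.* We may assume $\mathcal R\le1$. Choose an integer $M\sim m^{1/d}$ with $\sum_{n<M}d_n\le c_0m/2$. Put $\omega_n=\min(1,\lambda_n/\kappa)$, so that $\sum_{n\ge M}\omega_nd_n\ge c_0m/2$. Define

$$\psi=\sum_{n\ge M}\omega_nP_n'(x,\cdot),\qquad\Psi=\psi(x).$$

Orthogonality and Proposition 2.1 1) give

$$\|\psi\|_0^2\le\|\psi\|_{\mu,S}^2\le\Psi,\qquad\|\psi\|_K^2\le\Psi/\kappa,\qquad\|\psi\|_S^2\le CM^{-5/2}\Psi.\tag{13}$$

Call $n\ge M$ bad for $x$ if $ZP_n'(x,x)<d_n/4$. By Proposition 2.1 3), each $n$ is bad with probability at most $CM^{-1}\log M$. By Markov's inequality, the bad indices carry more than half of $\sum_{n\ge M}\omega_nd_n$ with probability at most $CM^{-1}\log M$. So, for a suitable $c$, the event $\Omega_1=\{\Psi\ge cm\}$ fails with at most this probability.

Let $\Omega_2=\{|w_r\cdot\psi(X)|\le\Psi/2\}$. We have $E(|\psi(X)|^2\mid x)\le Cm\Psi$, so

$$P(\Omega_1\setminus\Omega_2)\le2\,(E|w_r|^2)^{1/2}\big(E\,1_{\Omega_1}|\psi(X)|^2\Psi^{-2}\big)^{1/2}\le C\mathcal R.$$

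On $\Omega_1\cap\Omega_2$ we have $\Psi/2\le\psi(x)-w_r\cdot\psi(X)\le\|\psi\|_*\sqrt{v_r}$. On this event, therefore,

$$\theta_r\le\frac{4\lambda m\|\psi\|_*^2}{\Psi^2}\le C\Big(\frac\lambda\kappa+\zeta\Big),\qquad\zeta=\frac1{l\Psi}\sum_j(\partial\psi(\xi_j))^2.$$

Since $\theta_r\le1$, this implies $\theta_r^2\le C((\lambda/\kappa)^2+\zeta)$. By (13), $E\,1_{\Omega_1}\zeta\le CM^{-5/2}$. Lemma 3.1 2) completes the proof. ∎

**Lemma 3.5.** *Let $\|f\|_{H^s}\le1$ and write $\partial f=\sum_kg_k$ with $g_k\in\mathcal H_k$. For $n\ge8$ there is $p\in\Pi_n$ with*

$$\partial p=\sum_{k\le n}g_k,\qquad\|f-p\|_0\le Cn^{-s}.$$

*Proof.* The construction is linear in $f$, so by density we may take $f$ to be a polynomial. Expand it in the classical basis for $\mu=0$. For each basis harmonic $Y\in\mathcal H_k$, write its component as $\sum_jf_j\,p_{k,j}[Y]$.

If $k\le n/2$, put $I=\{j:k+2j\le n\}$ and replace this component by

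$$\sum_{j\in I}\Big(f_j+\frac{b_{k,j}\,\varrho}{\sum_{i\in I}b_{k,i}^2}\Big)p_{k,j}[Y],\qquad\varrho=\sum_{j\notin I}f_jb_{k,j}.$$

The normal derivative is unchanged. By (A4) and $s>3$,

$$\sum_{i\in I}b_{k,i}^2\ge cn^6,\qquad\varrho^2\le Cn^{6-2s}\sum_j(k+2j)^{2s}f_j^2.$$

By (A3), the total squared error of these components is at most $Cn^{-2s}$.

The components with $k>n/2$ have total squared norm at most $Cn^{-2s}$. Replace them by $\sum_{n/2<k\le n}k^{-1}|x|^kg_k(x/|x|)$. By (A2), this polynomial has squared norm at most $C\sum_{k>n/2}k^{-3}\|g_k\|_{L^2}^2\le Cn^{-2s}$. ∎

## 4. Proofs

*Proof of Proposition 2.1.* Fix $k$ and a unit vector $Y\in\mathcal H_k$, and drop both from the notation. Put $U_j=1+\sum_{i\le j}b_i^2$ and $U_{-1}=1$. Since $\langle p_i,p_j\rangle_\mu=\delta_{ij}+b_ib_j$, Gram–Schmidt gives (cf. [4, Section 4])

$$Q_j=\Big(\frac{U_{j-1}}{U_j}\Big)^{1/2}\Big(p_j-\frac{b_j}{U_{j-1}}\sum_{i<j}b_ip_i\Big),\qquad a_j^2=\frac{b_j^2}{U_{j-1}U_j}=\frac1{U_{j-1}}-\frac1{U_j}.\tag{14}$$

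For $j\ge1$ and $n=k+2j$, estimate (A4) yields

$$U_{j-1}\sim U_j\sim(nj)^{5/2},\qquad b_j^2/U_j\le C/j.\tag{15}$$

*Proof of 1).* Telescoping gives $\sum_{j\ge j_0}a_j^2\le1/U_{j_0-1}$. This proves the first assertion. With (15) and Cauchy–Schwarz in each harmonic component, it also proves the third. For $k\ge1$ we have $a_0^2=b_0^2/(1+b_0^2)\ge c$.

*Proof of 2).* The polynomial $Q_0$ is harmonic with $|a_0|\le1$, so $\|Q_0\|_0\le k^{-3/2}$.

Multiplication by $1-|x|^2$ is positive and tridiagonal in the basis $\{p_i\}$. With $\beta=k+d/2-1$, the Jacobi recurrence [16] shows that its $i$-th diagonal entry is

$$\frac12\Big(1-\frac{\beta^2-\mu^2}{(2i+\mu+\beta)(2i+\mu+\beta+2)}\Big)\le\frac{C(i+1)}k.$$

For $j\ge1$, it follows that $\|Q_j\|_{1/2}^2\le Cj/k$. Hence $\|Q_j\|_0^2\le\|Q_j\|_{-1/2}\|Q_j\|_{1/2}\le C(j/k)^{1/2}$. By (14) and (15), $|a_j|\le Ck^{-5/4}j^{-7/4}$. The $j$-th term is thus at most $Ck^{-3/2}j^{-3/2}$, which is summable.

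*Proof of 3).* Let $P_n^\circ$ be the classical kernel, formed from the $p_{k,j}[Y]$ with $k+2j=n$. Under the lift $x\mapsto(x,\sqrt{1-|x|^2})$, these polynomials span the spherical harmonics of degree $n$ on $S^d$ that are even in the last variable. The addition formula [15] gives

$$ZP_n^\circ(x,x)=\tfrac12(d_n+d_{n-1})\big(1+R_n(2|x|^2-1)\big),$$

where $R_n=C_n^{(d-1)/2}/C_n^{(d-1)/2}(1)$ is the normalized Gegenbauer polynomial. Substitute $|x|=\sin\varphi$ and use (A5). This gives

$$\|ZP_n^\circ(x,x)/d_n-1\|_\mu^2\le Cn^{-2}+C\int_0^{\pi/2}\min\Big(1,\frac1{n\sin2\varphi}\Big)d\varphi\le\frac{C\log n}n.$$

Since $|\sqrt y-1|\le|y-1|$, the assertion holds for $P_n^\circ$.

By (14) and (15), $\|Q_j-p_j\|_\mu^2\le2-2(U_{j-1}/U_j)^{1/2}\le C/(j+1)$. The triangle inequality in $\ell^2$ gives

$$\big\|P_n(x,x)^{1/2}-P_n^\circ(x,x)^{1/2}\big\|_\mu^2\le C\sum_{j\le n/2}\frac{\dim\mathcal H_{n-2j}}{j+1}\le Cn^{d-2}\log n.$$

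The same estimate holds for $P_n'$, on replacing $Q_0$ by $0$. Divide by $d_n\sim n^{d-1}$. ∎

*Proof of Proposition 2.2.* For a kernel $L$, let $\mathbf L$ be the Gram matrix of the $m+l$ observation functionals. Let $\mathbf y$ be the data vector. The solutions of (1), with $K=K_M$ and $\lambda=1/\gamma$, and of (3) are combinations of the respective representers. Their coefficient vectors are

$$\boldsymbol\alpha_M=\big(\mathbf K_M+\gamma^{-1}\operatorname{diag}(mI_m,\,lI_l)\big)^{-1}\mathbf y,\qquad\boldsymbol\alpha=\big(\mathbf K_0+\operatorname{diag}(mI_m,\,\gamma^{-1}lI_l)\big)^{-1}\mathbf y.$$

Proposition 2.1 3) gives $E|\Xi_M(x_i,x_i)-1|\to0$. By Proposition 2.1 1), a boundary diagonal entry of $\boldsymbol\Xi_M$ has expectation at most

$$\frac C{\dim\Pi_M}\sum_{k\le M}\dim\mathcal H_k\le\frac CM.$$

The squared $\|\cdot\|_{\mu,S}$ norm of a representer of $\Xi_M$ equals $Z/\dim\Pi_M$ times its diagonal entry. These representers therefore tend to zero in mean square. By independence of the points, so do the off-diagonal entries. Thus $\boldsymbol\Xi_M\to\operatorname{diag}(I_m,0)$ in probability.

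It follows that the first inverse matrix above converges in probability to the second. It is bounded uniformly in $M$ and in the points. The last term of (4) contributes $O(1/M)$ to the representers. The conditional second moment of $\mathbf y$ is bounded uniformly over the $H^s$ ball. Hence $E\|f_{z,\lambda}-f^\gamma\|_{0,S}^2\to0$, uniformly over this ball.

The interior residuals of the two solutions are $(m/\gamma)(\boldsymbol\alpha_M)_i$ and $m\boldsymbol\alpha_i$. So $\tau(K_M,1/\gamma)$ tends to $\gamma^{-2}$ times the normalized training error of (3) at $f^*=0$. The latter is at least $1-\dim\Pi_N/m$, because the fitted values lie in a subspace of dimension at most $\dim\Pi_N$ that is independent of the noise. ∎

*Proof of Proposition 2.3.* Put

$$n_0=\lceil(m/\gamma^2)^{1/(2t+d)}\rceil,\qquad N=\lceil n_0\gamma^{1/t}\rceil,\qquad\varepsilon=n_0^{-t}/\gamma\sim m^{-\frac t{2t+d}}\gamma^{-\frac d{2t+d}}.$$

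The restriction on $\gamma$ gives $n_0\ge m^{1/(2s+d)}$ and $\gamma\le n_0^{3/2}$. Consequently,

$$n_0^{-s}\le\varepsilon,\qquad N^{-t}\le\varepsilon,\qquad n_0^d/m\sim\varepsilon^2,\qquad\gamma N^{d-1}\le N^{2d}\le Cm^{d/t}.\tag{16}$$

Since $t>d$, we have $\dim\Pi_N\le m/4$. Choose

$$D_n=m^{-2}\Big(\frac{n+1}{n_0}\Big)^t\quad(n\le n_0),\qquad D_n=\Big(\frac{n+1}{n_0}\Big)^t\quad(n_0<n\le N).$$

Let $\widehat{\mathcal A}$ be the bilinear form given by the quadratic part of (3). With $\alpha_B=1/|B^d|$ and $\alpha_S=1/|S^{d-1}|$, its mean is

$$\mathcal A(v,w)=\alpha_B(v,w)_0+\gamma\alpha_S(v,w)_S+\langle v,w\rangle_{K_0}.$$

*Step 1: a comparison function.* Let $\|f^*\|_{H^s}\le1$, and take $p\in\Pi_{n_0}$ from Lemma 3.5. For $n_0<k\le N$, with sums over $k+2j\le N$, put

$$\Sigma_k=\sum_j\frac{a_{k,j}^2}{D_{k+2j}}\ge\frac c{D_k},\qquad F_k=\frac{\gamma\alpha_S}{1+\gamma\alpha_S\Sigma_k}\sum_j\frac{a_{k,j}}{D_{k+2j}}Q_{k,j}[g_k].$$

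Direct calculation gives, for $v\in\Pi_N$,

$$g_k-\partial F_k=\frac{g_k}{1+\gamma\alpha_S\Sigma_k},\qquad\langle F_k,v\rangle_{K_0}=\gamma\alpha_S\int_{S^{d-1}}(g_k-\partial F_k)\,\partial v.\tag{17}$$

Since $D_n$ increases, Proposition 2.1 2) gives $\|F_k\|_0\le Ck^{-3/2}\|g_k\|_{L^2}$.

Let $F=p+\sum_kF_k$ and $e=f^*-F$. Different harmonic degrees are orthogonal, so (A2), (16) and (17) yield

$$\|e\|_0\le Cn_0^{-s}\le C\varepsilon,\qquad\|e\|_S^2\le C\sum_{n_0<k\le N}\frac{D_k^2}{\gamma^2}\|g_k\|_{L^2}^2+\sum_{k>N}\|g_k\|_{L^2}^2\le C\varepsilon^2.$$

By (A1), we also have $\|p\|_{K_0}^2\le Cm^{-2}N^{2d}\le C\varepsilon^2$.

*Step 2: the residual.* The normal equations give $\widehat{\mathcal A}(f^\gamma-F,v)=\Lambda(v)$, where

$$\Lambda(v)=\frac1m\sum_i(\eta_i+e(x_i))v(x_i)+\frac\gamma l\sum_j\partial e(\xi_j)\,\partial v(\xi_j)-\langle F,v\rangle_{K_0}.$$

By (17), $E\Lambda(v)=\alpha_B(e,v)_0-\langle p,v\rangle_{K_0}$. This functional has norm at most $C\varepsilon$ in the norm $\|\cdot\|'$ dual to $\mathcal A$.

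Let $\{v_i\}$ be an $\mathcal A$-orthonormal basis of $\Pi_N$. By (A1) and the addition formula on the sphere,

$$\sum_iv_i(x)^2\le CN^{2d},\qquad\sum_i(\partial v_i(\xi))^2\le CN^{d-1}/\gamma.$$

Moreover, $\|v\|_0^2/\mathcal A(v,v)\le\min(\alpha_B^{-1},\|v\|_{\mu,S}^2/\|v\|_{K_0}^2)$. The min–max principle and $t>d$ give

$$\sum_i\|v_i\|_0^2\le C\sum_{n\le N}d_n\min(1,D_n^{-1})\le Cn_0^d.$$

Summing the variances of the $\Lambda(v_i)$ and using (16), we obtain

$$E\big(\|\Lambda-E\Lambda\|'\big)^2\le C\Big(\frac{n_0^d}m+\frac{N^{2d}}m\|e\|_0^2+\frac{\gamma N^{d-1}}l\|e\|_S^2\Big)\le C\varepsilon^2.$$

*Step 3: conclusion.* Apply Appendix 3 to $\Pi_N$ on the ball and to $\bigoplus_{k\le N}\mathcal H_k$ on the sphere. It shows that $\widehat{\mathcal A}\ge\mathcal A/2$ outside an event of probability at most $Cm\exp(-cm^{1-d/t})$. Outside this event, $\|f^\gamma-F\|_{0,S}\le C\|\Lambda\|'$.

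For any position of the points, comparison with $0$ in (3) gives $E_\eta\|f^\gamma\|_{K_0}^2\le C\gamma$. Since $D_n\ge m^{-3}$, the conditional mean square error is at most $Cm^4$. The exceptional event therefore contributes at most $C\varepsilon^2$. Altogether, $E\|f^\gamma-f^*\|_{0,S}^2\le C\varepsilon^2$. ∎

*Proof of Theorem 2.1.* Put $\varepsilon_*=m^{-s/(2s+d)}$, $\tau_*=m^{-3/(2s+d)}$ and $b=d/(4t+2d)<1$. The right side of (5) equals $\varepsilon_*+\varepsilon_*(\tau_0/\tau_*)^b$.

For the upper bound, take $\gamma=\max(2\tau_0,\tau_*)^{-1/2}$ in Propositions 2.3 and 2.2. For large $M$ we have $\tau(K_M,1/\gamma)\ge\gamma^{-2}/2\ge\tau_0$, and the risk has the required order.

For the lower bound, let $\tau(K,\lambda)\ge\tau_0$. By (7), we may assume $\tau_0>\tau_*$. Since $s>d$, we have $m^{-1/d}\log m=o(\tau_*)$. Lemma 3.4 then leaves two cases.

In the first case, $\mathcal R\ge\tau_0/(3C_2)$. Since $s>3$, we have $\varepsilon_*\le\tau_*$. Hence $\tau_0\ge\varepsilon_*(\tau_0/\tau_*)^b$, and the bound follows.

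In the second case, $(\lambda/\kappa)^2\ge\tau_0/(3C_2)$. Then $\kappa\le m\lambda$. By Lemma 3.1 4), the hypotheses of Lemma 3.3 hold with $u=m\max(\lambda,\kappa)$ and $\theta=1/2$. Since $r/u\ge c\sqrt{\tau_0}$, that lemma gives $\mathcal R\ge cm^{-t/(2t+d)}\tau_0^b$. ∎

*Proof of Theorem 2.2.* Assume 1). For $\mu=-1/2$, apply Theorem 2.1. For $\mu>-1/2$, Lemma 3.1 2) gives $E\theta_r\ge\tau_0/2$, so Lemma 3.3 applies with $u=r$.

Assume 2). If $\kappa\le\lambda$, Lemma 3.1 4) again allows us to apply Lemma 3.3 with $u=r$.

If $\kappa>\lambda$, then (8) holds with $u=\kappa m$. Suppose that $\lambda_k<2C_1\kappa$ for some $k$. Condition 2) gives

$$c_0m=\mathcal N(\kappa)\le\sum_{n\le k}d_n+2C_1A\sum_{n>k}d_n\Big(\frac{k+1}{n+1}\Big)^\nu\le C(k+1)^d.$$

Hence there is $n\sim m^{1/d}$ such that $\lambda_k\ge2C_1\kappa$ for all $k\le n$. For this $n$, inequality (8) yields $\mathcal R\ge c$, which implies (6).

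The last assertion follows from Propositions 2.3 and 2.2 with $\gamma=1$. ∎

## Appendices

### Appendix 1. Polynomials and Sobolev Spaces

By Markov's gradient inequality, a polynomial $p\in\Pi_n$, $n\ge1$, keeps half its maximum modulus on a subset of $B^d$ of volume $cn^{-2d}$. Hence

$$\|p\|_{C(B^d)}\le Cn^d\|p\|_0.\tag{A1}$$

With $\partial f=\sum_kg_k$, the trace theorem gives

$$\sum_k(k+1)^{2t}\|g_k\|_{L^2}^2\le C\|f\|_{H^s}^2.\tag{A2}$$

Harmonic extension is bounded from $H^{s-1/2}(S^{d-1})$ to $H^s(B^d)$. So a homogeneous harmonic polynomial $h$ of degree $k$ satisfies $\|h\|_{H^s}\le C(k+1)^{s-1/2}\|h\|_{L^2(S^{d-1})}$.

Let $\operatorname{proj}_n$ be the projection onto the classical ball polynomials of degree $n$ for $\mu=0$. These are eigenfunctions of the symmetric operator $-\operatorname{div}((I-xx^T)\nabla)$, with eigenvalue $n(n+d)$ [15]. Applying powers of this operator and interpolating gives

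$$\sum_n(n+1)^{2s}\|\operatorname{proj}_nf\|_0^2\le C\|f\|_{H^s}^2.\tag{A3}$$

With $\beta=k+d/2-1$, the formulas for the norm, endpoint value and derivative of a Jacobi polynomial [16] give

$$b_{k,j}^2=\Big(k+\frac{2j(j+\mu+\beta+1)}{\mu+1}\Big)^2\,\frac{2(2j+\mu+\beta+1)\Gamma(j+\mu+1)\Gamma(j+\mu+\beta+1)}{\Gamma(\mu+1)^2\,j!\,\Gamma(j+\beta+1)}.$$

Thus $b_{0,0}=0$, and

$$b_{k,j}^2\sim n^{3+\mu}(j+1)^{2+\mu},\qquad n=k+2j\ge1.\tag{A4}$$

The normalized Gegenbauer polynomial satisfies $|R_n(\cos\varphi)|\le\min(1,C(n\sin\varphi)^{-(d-1)/2})$ for $0<\varphi<\pi$ [16, Section 7.32]. For $d\ge2$ this implies

$$R_n(\cos\varphi)^2\le C\min\big(1,(n\sin\varphi)^{-1}\big).\tag{A5}$$

### Appendix 2. The Minimax Lower Bound

Suppose that the noise is Gaussian. The classical bump construction [17] shows that every estimator $\tilde f$ based on $(x_i,y_i)_{i\le m}$ satisfies

$$\sup E\|\tilde f-f^*\|_0^2\ge cm^{-2s/(2s+d)}.$$

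Here the supremum is over $f^*$ supported in $\{|x|\le1/2\}$ with $\|f^*\|_{H^s}\le1$. Such targets have $g=0$, so the bound also holds for estimators that use the boundary data. The risk of (1) depends on the noise only through $\sigma^2$. Hence (7) holds for every noise allowed in Section 2.1.

### Appendix 3. A Probability Inequality

We use [18, Theorem 1]. Let $V$ be a $q$-dimensional subspace of $L^2(\rho)$, where $\rho$ is a probability measure. Suppose that $\|v\|_\infty^2\le L\|v\|_{L^2(\rho)}^2$ on $V$. For independent points $z_1,\dots,z_n$ with law $\rho$, with probability at least $1-2q\exp(-cn/L)$,

$$\frac1n\sum_{i=1}^nv(z_i)^2\ge\frac12\|v\|_{L^2(\rho)}^2\qquad\text{for all }v\in V.$$
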